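# Federated Causal Inference with Inaccurate Membership Weights via Arithmetic–Harmonic Propensity Score Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data on a treatment are often held by sites that cannot pool them. Khellaf, Bellet and Josse estimate the Average Treatment Effect (ATE) in this setting by averaging local propensity scores with membership weights. Their estimator is efficient if the outcome models, every local score and every membership weight are learned faster than $n^{-1/4}$. We determine what can be achieved when only some of these models are accurate.

We arrange sites and treatment arms in a tree, and aggregate scores by an arithmetic mean at the accurately learned nodes and by a harmonic mean at the others. The resulting federated estimator is root-$n$ normal with no rate condition at the harmonic nodes, and its variance has a closed form. We prove that this variance is exactly minimax among all estimators, including centralized ones, both for black-box nuisance estimates and over Hölder classes. This gives a necessary and sufficient condition for pooled efficiency. It also shows that no estimator improves on meta-analysis when the membership weights are too rough.

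## 1 Introduction

The Average Treatment Effect (ATE) is the usual summary of what a treatment does to a population. Outside randomized trials, estimating it requires adjustment for confounders. Augmented Inverse Propensity Weighting (AIPW) does this with an outcome model and a propensity model. It reaches the efficiency bound of Hahn (1998) when both are learned accurately enough (Chernozhukov et al., 2018).

When the data are spread over $K$ sites, there are many more models to learn. Khellaf et al. (2025) write the propensity score as $e=\sum_k\omega_ke_k$, where $e_k$ is the score at site $k$ and the membership weight $\omega_k$ is the probability of that site given the covariates. Their Theorem 4 shows that the oracle version of the resulting Fed-AIPW estimator has variance at most that of meta-analysis. Their Theorem 6 shows that the empirical version attains this variance under local overlap, if all $2K+2$ nuisance functions are learned at rate $o_P(n^{-1/4})$. A single slow model voids this guarantee. Meta-analysis needs no membership weights, but it is undefined as soon as one site has a single arm.

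**Contributions.** We extend both theorems to the case where only some models are accurate, and prove that the extension is sharp. Assignment to sites and arms is described by a tree, and $T$ denotes the set of nodes whose branching probabilities are learned accurately. Taking arithmetic means at the nodes of $T$ and harmonic means elsewhere gives *effective propensity scores* $\pi_0,\pi_1$. We construct a federated estimator with asymptotic variance
$$V_T=\mathbb V[\tau(X)]+\mathbb E\left[\frac{\sigma_1^2(X)}{\pi_1(X)}+\frac{\sigma_0^2(X)}{\pi_0(X)}\right],\tag{1}$$
where $\tau(X)$ is the conditional effect and $\sigma_w^2$ is the outcome variance in arm $w$. No convergence rate is needed outside $T$ (Theorems 1 and 2). Fed-AIPW and meta-analysis are two choices of $T$. Other choices give root-$n$ inference where both fail.

We then show that $V_T$ is the exact minimax variance, for black-box nuisance estimates (Theorem 3) and for Hölder classes (Theorem 4). In the Hölder case, a node is arithmetic when its smoothness plus that of the outcome models exceeds $d/2$, and harmonic when the sum is below $d/2$.

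**Related work.** The closest work is Khellaf et al. (2025). Guo et al. (2024) also combine local scores, and Han et al. (2023) allow several candidate models at each site. Wang et al. (2024) give efficient multi-source estimators under product-rate conditions on the treatment and source probabilities. These papers give sufficient conditions for their estimators. They do not identify the best variance when the conditions fail.

For a single site, the minimax rate with black-box nuisances is due to Jin and Syrgkanis (2025), in the framework of Balakrishnan et al. (2023). The Hölder threshold $d/2$ is also known (Robins et al., 2009; Liu et al., 2017). We borrow random-sign mixtures from these lower bounds. We borrow undersmoothing on separate subsamples from Newey and Robins (2018) and McClean et al. (2024). That an information bound can be unattainable goes back to Ritov and Bickel (1990) and Robins and Ritov (1997). The variance cost of robustness in moment models is studied by Armstrong and Kolesár (2021) and Escanciano and Terschuur (2026).

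To our knowledge, three things are new here: (i) the arithmetic–harmonic estimator; (ii) the exact minimax variance (1), which can jump from one finite value to another at a threshold where a single site would lose the root-$n$ rate; and (iii) the necessity of accurate membership weights for any gain over meta-analysis.

## 2 Preliminaries

### 2.1 Multi-Site Observational Data

We observe $n$ independent copies of $O=(X,H,W,Y)$, with covariates $X\in\mathbb R^d$, site $H\in[K]$, treatment $W\in\{0,1\}$ and outcome $Y=Y(W)\in[0,1]$. The number of sites is fixed. We keep the identifying assumptions of Khellaf et al. (2025).

**Assumption 1** (Unconfoundedness and no site effect). $\{Y(0),Y(1)\}\perp W\mid(X,H)$ and $\{Y(0),Y(1)\}\perp H\mid X$.

For the observed data, this amounts to $Y\perp H\mid(X,W)$. Let $\mu_w(x)$ and $\sigma_w^2(x)$ be the mean and variance of $Y$ given $X=x,W=w$. Put $\tau(x)=\mu_1(x)-\mu_0(x)$ and $\varsigma_w=2w-1$. The ATE is $\tau=\mathbb E[\tau(X)]$.

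Call $L=(H,W)$ the *cell* of a unit. All our estimators are averages of
$$\psi(O;\mu,a)=\mu_1(X)-\mu_0(X)+\varsigma_W\,a(X,L)\,\{Y-\mu_W(X)\}\tag{2}$$
for some weights $a$.

### 2.2 Federated and Meta-Analysis Estimators

Write $\omega_k=\mathbb P(H=k\mid X)$ and $e_{w,k}=\mathbb P(W=w\mid X,H=k)$, so that $e_k=e_{1,k}$. In cell $(k,w)$, Fed-AIPW uses the weight $1/\sum_j\omega_je_{w,j}$ and meta-analysis uses $1/e_{w,k}$. Their oracle variances are
$$V_{\rm fed}=\mathbb V[\tau(X)]+\sum_w\mathbb E\Big[\frac{\sigma_w^2}{\sum_k\omega_ke_{w,k}}\Big],\qquad V_{\rm meta}=\mathbb V[\tau(X)]+\sum_w\mathbb E\Big[\sigma_w^2\sum_k\frac{\omega_k}{e_{w,k}}\Big].$$
The first divides by the arithmetic mean of the local scores, and the second by their harmonic mean.

## 3 Federated Estimators via Arithmetic–Harmonic Aggregation

### 3.1 Oracle Estimators

Fix a rooted tree whose leaves are the cells that can occur. Let $o$ be its root, $\mathcal N$ its set of internal nodes and $\mathrm{ch}(v)$ the children of $v$. We identify a node with the set of leaves below it. Define
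$$p_v(x)=\mathbb P(L\in v\mid X=x),\qquad q_c(x)=\mathbb P(L\in c\mid L\in v,X=x)\quad\text{for }c\in\mathrm{ch}(v).$$
The vector $\mathbf q_v=(q_c)_{c\in\mathrm{ch}(v)}$ is the *split* at $v$, and $q$ is the array of all splits.

In the *flat tree*, the children of the root are the sites. The split at the root is $(\omega_k)_k$, and the split at site $k$ is $(e_{0,k},e_{1,k})$. A single-arm site is a leaf. Deeper trees group the sites, for example by region or by how well they can be modeled.

Fix a set $T\subseteq\mathcal N$ of *trusted* nodes. For each arm $w$, put $\pi_{w,\ell}=1$ at the leaves $\ell$ of arm $w$ and $\pi_{w,\ell}=0$ at the other leaves. Moving up the tree, define
$$\pi_{w,v}=\sum_{c\in\mathrm{ch}(v)}q_c\,\pi_{w,c}\quad(v\in T),\qquad \pi_{w,v}=\Big(\sum_{c\in\mathrm{ch}(v)}\frac{q_c}{\pi_{w,c}}\Big)^{-1}\quad(v\notin T).\tag{3}$$
The harmonic mean is zero if any $\pi_{w,c}$ is zero. The *effective propensity score* is $\pi_w=\pi_{w,o}$. It defines $V_T\in[0,\infty]$ through (1).

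For a child $c$ of $v$, let $r_{w,c}=1$ if $v\in T$, and $r_{w,c}=\pi_{w,v}/\pi_{w,c}$ otherwise, with $0/0=0$. Let $B_w^v(u)$ be the product of the $r_{w,c}$ along the path from $v$ down to $u$, excluding $v$ and including $u$. The weight of a leaf $\ell$ of arm $w$ is
$$a_\ell(q)=B_w^o(\ell)/\pi_w.\tag{4}$$
We write $a[q]$ for the function $(x,\ell)\mapsto a_\ell(q(x))$. The *oracle estimator* $\hat\tau_T^*$ is the sample mean of $\psi(O;\mu,a[q])$.

The table lists some cases. Here $S$ is a set of sites, $G$ is its complement and $\omega_S=\sum_{k\in S}\omega_k$.

| Accurately learned models | Effective score $\pi_1$ |
|---|---|
| All $\omega_k$ and all $e_k$ | $\sum_k\omega_ke_k$ |
| All $e_k$ only | $(\sum_k\omega_k/e_k)^{-1}$ |
| All $\omega_k$, and $e_k$ for $k\in S$ | $\sum_{S}\omega_ke_k$ |
| All $e_k$, and $\omega_k$ for $k\in S$ | $\sum_{S}\omega_ke_k+\omega_G^2/\sum_{G}(\omega_k/e_k)$ |
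| All $e_k$, and $\omega_k/\omega_S$ for $k\in S$ | $\big(\omega_S^2/\sum_{S}\omega_ke_k+\sum_{G}\omega_k/e_k\big)^{-1}$ |

The fourth row places $G$ under an untrusted child of a trusted root. The fifth places $S$ under a trusted child of an untrusted root.

Fix $\gamma>0$. Let $\mathcal Q_T$ be the set of split arrays for which $\pi_0,\pi_1\ge\gamma$ and every split outside $T$ has entries at least $\gamma$.

**Assumption 2** (Effective overlap). $q(X)\in\mathcal Q_T$ almost surely.

For $T=\mathcal N$, this only asks that the global propensity score be bounded away from $0$ and $1$. Local scores may vanish.

**Theorem 1.** *Under Assumptions 1 and 2, $\hat\tau_T^*$ is unbiased and has variance $V_T/n$. Moreover,*
$$V_{\rm fed}=V_{\mathcal N}\le V_{T'}\le V_T\qquad\text{whenever }T\subseteq T'.$$
*The choice $T=\mathcal N$ gives Fed-AIPW. On the flat tree, $T=\mathcal N\setminus\{o\}$ gives meta-analysis.*

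Theorem 1 (proved in Appendix A.1) contains the AIPW comparison in Theorem 4 of Khellaf et al. (2025).

### 3.2 Federated Estimation

**Nuisance models.** Each split is a classifier trained on the units below its node. It is fitted locally at a site node and by federated learning at higher nodes. We cross-fit the splits and the outcome models over a fixed number of equal folds, and let $\hat\tau_T$ be the average of $\psi(O;\hat\mu,a[\hat q])$. Once the fitted models are shared, a site only reports its sample size and the sum and sum of squares of its terms.

**Statistical efficiency.** Let $\|\cdot\|$ be the $L^2(P)$ norm, maximized over coordinates for vectors.

**Theorem 2.** *Let Assumption 1 hold, with a law $P$ that may depend on $n$. Let $\bar q(x)\in\mathcal Q_T$ be deterministic and agree with $q(x)$ at the nodes of $T$. On each fold, suppose that $\hat\mu_w(x)\in[0,1]$, $\hat q(x)\in\mathcal Q_T$, $\|\hat\mu_w-\mu_w\|+\|\hat q-\bar q\|=o_P(1)$, and*
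$$\|\hat\mu_w-\mu_w\|\,\|\hat{\mathbf q}_v-\mathbf q_v\|=o_P(n^{-1/2})\qquad\text{for }w\in\{0,1\},\ v\in T.\tag{5}$$
*Then*
$$\hat\tau_T=\frac1n\sum_{i=1}^n\psi(O_i;\mu,a[\bar q])+o_P(n^{-1/2}).$$
*The summands are bounded and have mean $\tau$. The sample variance of the fitted terms estimates their variance consistently. If $\bar q=q$, that variance is $V_T$.*

The proof is in Appendix A.2. Outside $T$, consistency at any speed gives the variance $V_T$, and convergence to a wrong limit still gives valid Wald intervals. The case $T=\mathcal N$ recovers the conclusion of Theorem 6 of Khellaf et al. (2025). We use overlap in uniform form, which the product bound in their proof also needs.

**Example.** Half of the units come from a registry of controls. The rest are divided equally between two hospitals with $e_1=0.8$ and $e_2=0.2$. The effect is constant and $\sigma_w^2=\sigma^2$. All models have error of order $n^{-0.3}$, except the classifier separating the two hospitals, whose error is of order $n^{-0.05}$.

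Meta-analysis is undefined. Fed-AIPW can have bias of order $n^{-0.35}$, by (7) and (8) below. Grouping the hospitals under one untrusted node gives $\pi_1=0.16$ and $\pi_0=0.66$. Hence $\hat\tau_T$ is root-$n$ normal, with variance about $7.77\sigma^2$.

*Remark* (Uncertain $T$). One can clip $\hat\tau_{\mathcal N}$ to the interval $\hat\tau_T\pm z_n/\sqrt n$, with $z_n\to\infty$ slowly, in the manner of Efron and Morris (1971). If Theorem 2 applies to both $T$ and $\mathcal N$, the result equals Fed-AIPW with probability tending to one. If it applies only to $T$, the error is $O_P(z_n/\sqrt n)$.

### 3.3 Optimality with Black-Box Nuisances

We now show that the harmonic means in (3) cannot be avoided.

**Assumption 3** (Regularity). $X$ has a density on $[0,1]^d$ with values in $[\gamma,1/\gamma]$. All $q_c$ and both $\sigma_w^2$ are at least $\gamma$.

Single-arm sites are still allowed, since they are leaves. Fix a law $P_0$ satisfying Assumptions 1 and 3 with $2\gamma$ in place of $\gamma$. Let $\kappa_n\to0$ with $\kappa_n\ge1/\log n$. Let $\mathcal P_n$ be the set of laws that satisfy Assumptions 1 and 3 and lie within total variation distance $\kappa_n$ of $P_0$.

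For classes $\mathcal C_n\subseteq\mathcal P_n$, put
$$R_n(M)=\inf_{\hat\tau}\sup_{P\in\mathcal C_n}\mathbb E_P\min\{M,\ n(\hat\tau-\tau(P))^2\}.$$
The infimum covers all estimators with access to the pooled data. We say that the *minimax variance* is $V$ if $\liminf_nR_n(M)$ and $\limsup_nR_n(M)$ both tend to $V$ as $M\to\infty$. All variances below are evaluated at $P_0$.

As in Balakrishnan et al. (2023), regard the nuisances $(\mu^0,q^0)$ of $P_0$ as given fitted models, and let the truth range over
$$\mathcal B_n=\{P\in\mathcal P_n:\ \|\mu_w-\mu_w^0\|\le\eta_n,\ \ \|\mathbf q_v-\mathbf q_v^0\|\le\varepsilon_{v,n}\ \text{ for all }w,v\}.$$
We assume that all radii are $o(\kappa_n)$ and that $\sqrt n\,\eta_n\to\infty$.

Write $e_{w,v}=\mathbb P(W=w\mid L\in v,X)$. Call $v$ *informative* if, under $P_0$, the functions $e_{1,c}$ of its children are not all almost surely equal.

**Theorem 3.**

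*(a) Suppose that $\sqrt n\,\eta_n\varepsilon_{v,n}$ tends to $0$ for $v\in T$ and to $\infty$ for $v\notin T$. Then the minimax variance over $\mathcal B_n$ is $V_T$. When it is finite, $\hat\tau_T$ attains it.*

*(b) For arbitrary radii as above, the minimax variance over $\mathcal B_n$ is $V_{\rm fed}$ if and only if $\sqrt n\,\eta_n\varepsilon_{v,n}\to0$ at every informative node.*

Theorem 3 is proved in Appendix A.4. On the flat tree, every two-arm site is informative, and the root is informative unless all local scores coincide. Part (b) therefore gives the exact condition for the efficiency conclusion of Khellaf et al. (2025).

### 3.4 Optimality over Smoothness Classes

One might hope to recover $V_{\rm fed}$ by exploiting smoothness, or by fitting the pooled propensity score directly. The next result says exactly when this is possible. Let $\beta>0$ and $\alpha_v>0$ be Hölder exponents, and define
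$$\mathcal H_n=\{P\in\mathcal P_n:\ \|\mu_w\|_{C^\beta}\le\Lambda,\ \ \|\mathbf q_v\|_{C^{\alpha_v}}\le\Lambda\ \text{ for all }w,v\}.$$
We assume that $P_0$ satisfies these inequalities strictly. The covariate density need not be smooth.

**Theorem 4.** *Suppose that $\alpha_v+\beta\ne d/2$ for all $v$, and let*
$$T=\{v\in\mathcal N:\ \alpha_v+\beta>d/2\}.$$
*Then the minimax variance over $\mathcal H_n$ is $V_T$. When it is finite, it is attained by an asymptotically normal estimator of the form (2) that does not use $P_0$.*

Theorem 4 is proved in Appendix A.5. For comparison, $o_P(n^{-1/4})$ rates over these classes require each of $\beta$ and the $\alpha_v$ to exceed $d/2$.

**Example.** Khellaf et al. (2025) consider two equally likely sites with $e_1=0.99$ and $e_2=0.01$. Center the class at such a law, with continuous covariates, a constant effect and $\sigma_w^2=\sigma^2$. Suppose that $\alpha_k+\beta>d/2$ at both sites. If the smoothness $\alpha_o$ of the membership weights exceeds $d/2-\beta$, the minimax variance is $V_{\rm fed}=4\sigma^2$. If it is smaller, the minimax variance is $V_{\rm meta}\approx101\sigma^2$, even with centralized data.

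## 4 Conclusion, Limitations and Future Work

The recursion (3) gives the best achievable variance for multi-site ATE estimation, according to which parts of the assignment mechanism can be learned. Fed-AIPW and meta-analysis each have the optimal variance in one of its regimes.

The tree is fixed, and the optimality results use Assumption 3. We do not give the minimax variance when $\alpha_v+\beta=d/2$, or when $\sqrt n\,\eta_n\varepsilon_{v,n}$ has a finite positive limit. The estimator of Theorem 4 needs the smoothness exponents. It also aggregates statistics over small covariate cubes, so it communicates much more than $\hat\tau_T$ typically does. We report no experiments. Choosing the tree from the data and allowing site effects are natural next steps.

## A Proofs

Let $\mathcal L_w$ be the set of leaves of arm $w$. When an arm is fixed, we drop the index $w$ from $\pi_{w,v}$, $r_{w,c}$ and $B_w^v$. Constants $C$ do not depend on $n$.

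### A.1 Proof of Theorem 1

Fix $w$ and $x$. We claim that, for every node $v$,
$$\sum_{\ell\in v\cap\mathcal L_w}\mathbb P(L=\ell\mid L\in v,X=x)\,B^v(\ell)^2=\pi_v.\tag{6}$$
This holds at the leaves. If it holds at the children of $v$, the left side equals $\sum_cq_cr_c^2\pi_c$. For $v\in T$, this is $\pi_v$ by (3). For $v\notin T$ with $\pi_v>0$, it is $\pi_v^2\sum_cq_c/\pi_c=\pi_v$. For $v\notin T$ with $\pi_v=0$, all $r_c$ vanish. This proves (6).

At the root, (6) gives $\sum_{\ell\in\mathcal L_w}p_\ell a_\ell^2=1/\pi_o$. Since $\mathbb E[Y-\mu_W\mid X,L]=0$, the last term of (2) is centered and uncorrelated with $\tau(X)$. Its variance is $\sum_w\mathbb E[\sigma_w^2/\pi_w]$, which gives (1).

Both means in (3) are nondecreasing in each $\pi_c$, and the harmonic mean is at most the arithmetic mean. By induction, enlarging $T$ can only increase $\pi_o$. For $T=\mathcal N$, we have $\pi_o=\mathbb P(W=w\mid X)$ and $B^o=1$. For the flat tree with $T=\mathcal N\setminus\{o\}$, the weight (4) is $1/e_{w,k}$. ∎

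### A.2 Proof of Theorem 2

We first record the usual cross-fitting expansion. For fitted $\hat\mu$ and $\hat a$, define
$$\Gamma_w(x)=\sum_{\ell\in\mathcal L_w}p_\ell(x)\hat a(x,\ell)-1,\qquad \mathrm{Bias}=\sum_w\varsigma_w\int(\mu_w-\hat\mu_w)\,\Gamma_w\,dP_X.\tag{7}$$

**Lemma 1.** *On each fold, suppose that $\hat\mu$, $\hat a$ and a deterministic $\bar a$ are uniformly bounded, that $\|\hat\mu_w-\mu_w\|+\|\hat a-\bar a\|=o_P(1)$, and that $\mathrm{Bias}=o_P(n^{-1/2})$. Then the cross-fitted average of $\psi(O;\hat\mu,\hat a)$ differs from the sample mean of $\psi(O;\mu,\bar a)$ by $o_P(n^{-1/2})$. The two sample variances differ by $o_P(1)$.*

*Proof.* Condition on the training data of a fold. The differences $\psi(O_i;\hat\mu,\hat a)-\psi(O_i;\mu,\bar a)$ on that fold are independent. Their mean is $\mathrm{Bias}$ and their second moment is $o_P(1)$. The first claim follows from Chebyshev's inequality. The second follows from the Markov and Cauchy–Schwarz inequalities. ∎

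We check the three conditions for $\hat a=a[\hat q]$ and $\bar a=a[\bar q]$, one arm at a time.

**Boundedness.** On $\mathcal Q_T$, a node $v\notin T$ satisfies $\pi_v\le\pi_c/\gamma$ for every child $c$. Hence all $r_c\le1/\gamma$, and the weights are bounded. The same inequality shows that the harmonic means are continuous at zero. So every $\pi_v$ is continuous in $q$, and $\mathcal Q_T$ is compact.

**Consistency.** Let $p_\ell(q)$ be the product of the splits along the path to $\ell$. We claim that $a_\ell$ is continuous at each $q\in\mathcal Q_T$ with $p_\ell(q)>0$. This is clear if $\pi$ is positive along the path. Otherwise, let $v$ be the lowest node of the path with $\pi_v=0$. Its child $c$ on the path has $q_c\pi_c>0$, so $v\notin T$. The factor $r_c$ is then continuous and zero at $q$, and the other factors are bounded. This proves the claim.

It follows that $(q',q'')\mapsto\sum_\ell p_\ell(q')\{a_\ell(q'')-a_\ell(q')\}^2$ is continuous at each diagonal point of $\mathcal Q_T^2$. By compactness, it tends to zero uniformly as $|q'-q''|\to0$. Also, the true probabilities satisfy $p_\ell(x)\le\gamma^{-|\mathcal N|}p_\ell(\bar q(x))$. Therefore $\|\hat a-\bar a\|=o_P(1)$.

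**Bias.** Define $\hat A_v=\hat\pi_v\hat B^o(v)/\hat\pi_o$. These numbers are bounded, and $\hat A_o=1$. At a leaf, $\hat A_\ell=\hat a_\ell$ if $\ell\in\mathcal L_w$, and $\hat A_\ell=0$ otherwise. For $v\notin T$, every child has $\hat A_c=\hat A_v$. For $v\in T$, we have $\hat A_v=\sum_c\hat q_c\hat A_c$. Telescoping over the tree gives
$$\Gamma_w=\sum_{v\in\mathcal N}p_v\Big(\sum_{c\in\mathrm{ch}(v)}q_c\hat A_c-\hat A_v\Big)=\sum_{v\in T}p_v\sum_{c\in\mathrm{ch}(v)}(q_c-\hat q_c)\hat A_c.\tag{8}$$
By Cauchy–Schwarz and (5), $\mathrm{Bias}=o_P(n^{-1/2})$. Lemma 1 now gives the theorem. ∎

### A.3 Two Lemmas for the Lower Bounds

In this section, all nuisances and expectations refer to $P_0$. Under Assumption 3, induction on (3) shows that each $\pi_{w,v}$ is either identically zero or at least $\gamma^{|\mathcal N|}$. Which case occurs depends only on the tree and on $T$.

A *score at $v$* is a bounded function $S(x,\ell)$ that vanishes for $\ell\notin v$ and equals $s_c(x)$ for $\ell$ in a child $c$ of $v$, where $\sum_cq_cs_c=0$. Scores at $v$ are closed under multiplication by bounded functions of $x$.

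**Lemma 2.** *For each $w$, there are scores $S_{w,v}$ at the nodes $v\notin T$ such that $B_w^o=1+\sum_{v\notin T}S_{w,v}$ on $\mathcal L_w$.*

*Proof.* We show by induction that, on $v\cap\mathcal L_w$, the function $B^v-1$ is a sum of scores at untrusted nodes of the subtree rooted at $v$. At a leaf there is nothing to prove. If $v\in T$, then $B^v-1=B^c-1$ on each child $c$.

Suppose that $v\notin T$ and $\pi_v>0$. On a child $c$,
$$B^v-1=r_c(B^c-1)+(r_c-1).$$
The last term is a score at $v$, because $\sum_cq_cr_c=1$ by (3).

Suppose finally that $v\notin T$ and $\pi_{c_0}=0$ for some child $c_0$. Then $B^v=0$. Also $B^{c_0}=0$ on $c_0\cap\mathcal L_w$. Indeed, on the path from $c_0$ to such a leaf, the lowest node with $\pi=0$ is untrusted and produces a zero factor. Hence, on $v\cap\mathcal L_w$,
$$B^v-1=\Big(\frac{\mathbf 1_{c_0}}{q_{c_0}}-1\Big)+\frac{\mathbf 1_{c_0}}{q_{c_0}}\,(B^{c_0}-1).$$
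The first term is a score at $v$, and the induction hypothesis covers the second. ∎

The next lemma uses the fact that a rapidly oscillating perturbation of a split acts like a hidden confounder. Let $U\subseteq\mathcal N$. Let $g_0,g_1$ be bounded positive functions of $x$. For $v\in U$, let $S_{w,v}$ be scores at $v$ bounded by $\bar s>0$. Define
$$\chi(O)=\tau(X)-\tau+\varsigma_W\Big\{g_W+\sum_{v\in U}S_{W,v}\Big\}(Y-\mu_W),$$
$$I=\mathbb E[\chi^2],\qquad D=\mathbb V[\tau(X)]+\sum_w\mathbb E[\sigma_w^2g_w].$$

**Lemma 3.** *Fix $t_0>0$, and consider either of the following cases:*

*(i) the class is $\mathcal B_n$, and $\sqrt n\,\eta_n\varepsilon_{v,n}\ge4|U|t_0\bar s$ for all $v\in U$ and all large $n$;*

*(ii) the class is $\mathcal H_n$, and $\alpha_v+\beta<d/2$ for all $v\in U$.*

*Then, for $M\ge4D^2t_0^2$,*
$$\liminf_nR_n(M)\ge\frac{D^2}{I+10/t_0^2}.$$
*If the inequality in (i) holds along a subsequence, so does the conclusion.*

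*Proof.* **Step 1: perturbed laws.** For a bounded function $f$ on $[0,1]^d$, extend it by zero and let $\widetilde f$ be its convolution with a smooth compactly supported probability kernel at scale $1/\log n$. This operation is linear and does not increase the sup norm. Also $\widetilde f\to f$ in $L^2$, and its derivatives of order $j$ are $O(\log^jn)$.

Divide $[0,1]^d$ into $N=h^{-d}$ cubes of side $h$. Choose a smooth $b:[0,1]^d\to[0,1]$ that vanishes near the cube boundaries, equals one on a fraction $1-O(1/\log n)$ of each cube, and has derivatives of order $j$ bounded by $C_j(\log n/h)^j$.

We choose $h$ and two amplitudes $\lambda,\nu$ with $\lambda\nu=2|U|t_0/\sqrt n$, as follows.

- In case (i), take $\lambda=\eta_n/2$ and $h=n^{-2}$.
- In case (ii), put $\alpha^*=\max_U\alpha_v$. Take $h\asymp n^{-(1+\delta)/d}$, where $\delta>0$ satisfies $(1+\delta)(\alpha^*+\beta)<d/2$. Take $\lambda=\rho h^\beta$ and $\nu=\rho h^{\alpha^*}$. The resulting $\rho$ decays as a power of $n$.

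In both cases, $N/n\to\infty$ and $\lambda+\nu=o(\kappa_n)$. For $|t|\le t_0$, obtain $(\lambda_t,\nu_t)$ by multiplying the *smaller* amplitude by $t/t_0$ and leaving the other unchanged. Thus $\lambda_t\nu_t=2|U|t/\sqrt n$.

Give each cube an independent label $(w',v,\xi)$, uniform on $\{0,1\}\times U\times\{\pm1\}$, and let $\zeta$ be the collection of labels. Define $P_t^\zeta$ from $P_0$ by three changes.

1. Multiply the density of $X$ by $1+t(\tau(x)-\tau)/\sqrt n$.
2. On a cube labeled $(w',v,\xi)$, add $\xi\nu_tb\,\widetilde{q_cs_c}$ to $q_c$ for each child $c$ of $v$. Here the $s_c$ are the values of $S_{w',v}$. These increments sum to zero.
3. On that cube, multiply the law of $Y$ given $(X,W=w)$ by $1+\Delta_w(Y-\mu_w)/\sigma_w^2$, where
$$\Delta_w=\varsigma_w\Big\{\frac t{\sqrt n}\,\widetilde{\sigma_w^2g_w}+\mathbf 1\{w=w'\}\,\xi\lambda_tb\,\widetilde{\sigma_w^2}\Big\}.$$
This shifts $\mu_w$ by $\Delta_w$.

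If $U$ is empty, omit the labels, all terms involving them, and Step 4.

The outcome law does not depend on the site, and all perturbations are uniformly $o(\kappa_n)$. Hence $P_t^\zeta\in\mathcal P_n$ for large $n$. In case (i), $|\Delta_w|\le\eta_n$ and the split at $v$ moves by at most $\nu\bar s\le\varepsilon_{v,n}$. In case (ii), the relevant Hölder norms of the perturbations are at most $(\rho+n^{-1/2})(\log n)^C\to0$. So every $P_t^\zeta$ lies in the required class. All estimates below are uniform in $|t|\le t_0$.

**Step 2: the target.** The terms without $\xi$ change the ATE by $(tD+o(1))/\sqrt n$. The terms with $\xi$ form a centered sum over cubes, with variance $O(\lambda^2/N)=o(1/n)$. Therefore
$$\sqrt n\,\{\tau(P_t^\zeta)-\tau(P_0)\}=tD+o_P(1)\tag{9}$$
with respect to the labels.

**Step 3: one observation.** Let $\bar P_t$ be the average of $P_t^\zeta$ over $\zeta$. Averaging removes the terms that are odd in $\xi$, and each pair $(w',v)$ has probability $1/(2|U|)$. The density of $\bar P_t$ relative to $P_0$ is thus
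$$\Big(1+\frac{t(\tau(X)-\tau)}{\sqrt n}\Big)\Big(1+\frac{t\varsigma_W}{\sqrt n}\Big\{\widetilde{\sigma_W^2g_W}+b^2\,\widetilde{\sigma_W^2}\sum_{v\in U}S'_{W,v}\Big\}\frac{Y-\mu_W}{\sigma_W^2}\Big),$$
where $S'_{w,v}$ takes the values $\widetilde{q_cs_c}/q_c$ in place of $s_c$. This density equals $1+t\chi_n/\sqrt n$, with $\chi_n$ bounded and $\chi_n\to\chi$ in $L^2(P_0)$.

Let $Q_t=(1+t\chi/\sqrt n)P_0$. The squared Hellinger distance between $\bar P_t$ and $Q_t$ is $o(1/n)$. Hence $\bar P_t^{\,n}$ and $Q_t^{\,n}$ are $o(1)$ apart in total variation.

**Step 4: several observations in one cube.** Let $\mathbf M_t$ be the average of $(P_t^\zeta)^n$ over $\zeta$. The covariates have the same law under $\mathbf M_t$ and $\bar P_t^{\,n}$. Given the covariates, the cubes are independent under both laws, and the laws agree on cubes containing one observation.

Let $F_t$ be the conditional density of $(L,Y)$ given $X$ under $P_t^\zeta$, relative to $P_0$. Put $u=\min(\lambda,\nu)$ and $\bar u=\max(\lambda,\nu)$. By construction,
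$$F_t=1+O(\bar u),\qquad F_t-F_0=\xi(t/t_0)\,uZ+O(n^{-1/2}),$$
where $Z$ is bounded and does not depend on $\xi$. Since $u\bar u=O(n^{-1/2})$, telescoping the product over $j$ observations in one cube gives
$$\prod_{i\le j}F_t(O_i)-\prod_{i\le j}F_0(O_i)=\xi(t/t_0)\,u\sum_{i\le j}Z(O_i)+O(C^jn^{-1/2}).$$
The first term vanishes on averaging over $\xi$, and both products are at least $2^{-j}$. So the label-averaged conditional laws of this cube at $t$ and at $0$ have squared Hellinger distance at most $C^j/n$.

A given cube contains $j$ observations with probability at most $(Cn/N)^j/j!$. The expected sum of these squared distances, over all cubes with $j\ge2$, is therefore at most
$$\frac Nn\sum_{j\ge2}\frac{(Cn/N)^j}{j!}=O(n/N)\to0.$$

Now apply the following randomization to a sample: in every cube with at least two observations, redraw the pairs $(L,Y)$ from their conditional law under $\mathbf M_0$. This randomization does not depend on $t$. By subadditivity of the squared Hellinger distance, it maps $\bar P_t^{\,n}$ to within $o(1)$ of $\mathbf M_t$ in total variation. By Step 3, it does the same for $Q_t^{\,n}$.

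**Step 5: conclusion.** Given an estimator $\hat\tau$, apply it to the randomized sample from $Q_t^{\,n}$. Let $\hat t$ be the projection of $\sqrt n(\hat\tau-\tau(P_0))/D$ onto $[-t_0,t_0]$. The truncated loss is bounded and Lipschitz, and $D^2(\hat t-t)^2\le M$. By (9) and Step 4, the maximal risk of $\hat\tau$ is at least $D^2\sup_t\mathbb E_t(\hat t-t)^2-o(1)$, uniformly in $\hat\tau$.

We use the van Trees inequality (Gill and Levit, 1995). For a smooth family and an absolutely continuous prior density vanishing at the endpoints, it states that the Bayes quadratic risk is at least the reciprocal of the sum of the average Fisher information and the prior information. The information of $Q_t^{\,n}$ is $\mathbb E[\chi^2/(1+t\chi/\sqrt n)]=I+o(1)$. The squared-cosine prior on $[-t_0,t_0]$ has information less than $10/t_0^2$. This proves the lemma. ∎

### A.4 Proof of Theorem 3

**Upper bound in (a).** Suppose that $V_T<\infty$. Then all laws in $\mathcal P_n$ satisfy Assumption 2 with the constant $\gamma^{|\mathcal N|}$. Apply Theorem 2 with $\hat\mu=\mu^0$ and $\hat q=q^0$ along any sequence $P_n\in\mathcal B_n$.

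Under Assumption 3, convergence in total variation implies $L^1$ convergence of the covariate density, the splits and the conditional moments. Thus $V_T(P_n)\to V_T(P_0)$. By the Lindeberg theorem, $\sqrt n(\hat\tau_T-\tau(P_n))$ converges to a centered normal law with variance $V_T$. Since the sequence was arbitrary, $\limsup_nR_n(M)\le V_T$.

**Lower bound in (a).** Take $U=\mathcal N\setminus T$. If $V_T<\infty$, take $g_w=1/\pi_w$ and multiply the scores of Lemma 2 by $g_w$. Then $\chi=\psi(O;\mu,a[q])-\tau$, so $I=V_T$ by Theorem 1. Also $D=V_T$ by (1). Apply Lemma 3, and let $M\to\infty$ and then $t_0\to\infty$.

If $V_T=\infty$, some $\pi_w$ is identically zero. As in the proof of Lemma 2, $B_w^o=0$ on $\mathcal L_w$. For each such arm, take $g_w$ to be a large constant and again multiply the scores by $g_w$. Then $I$ does not depend on this constant, while $D$ is arbitrarily large. So the minimax variance is infinite.

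**Sufficiency in (b).** Let $T$ be the set of informative nodes. By induction, $\pi_{w,v}=e_{w,v}$ under $P_0$, because the harmonic mean of equal numbers is their arithmetic mean. Hence $V_T=V_{\rm fed}$. The upper bound above used only the rate condition on $T$, so it applies. Lemma 3 with $U=\emptyset$ and $g_w=1/e_{w,o}$ gives the matching lower bound.

**Necessity in (b).** Suppose that $v$ is informative and $\sqrt n\,\eta_n\varepsilon_{v,n}\ge\vartheta>0$ along a subsequence. For small $\theta>0$, apply Lemma 3 with
$$U=\{v\},\qquad g_w=1/e_{w,o},\qquad s_c=\theta(e_{w,v}-e_{w,c}),\qquad\bar s=\theta,\qquad t_0=\vartheta/(4\theta).$$
Then $D=V_{\rm fed}$. Since $\sum_cp_ce_{w,c}(e_{w,v}-e_{w,c})=-\sum_cp_c(e_{w,c}-e_{w,v})^2$, we have
$$I+\frac{10}{t_0^2}=V_{\rm fed}-2\theta\sum_w\mathbb E\Big[\frac{\sigma_w^2}{e_{w,o}}\sum_{c\in\mathrm{ch}(v)}p_c(e_{w,c}-e_{w,v})^2\Big]+O(\theta^2).$$
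The expectations are positive because $v$ is informative. For small $\theta$, the lower bound therefore exceeds $V_{\rm fed}$. ∎

### A.5 Proof of Theorem 4

The lower bound is that of Theorem 3(a), using case (ii) of Lemma 3.

For the upper bound, suppose that $V_T<\infty$, so that $T$ is nonempty. We construct fits satisfying Lemma 1 with $\bar a=a[q]$, along any sequence in $\mathcal H_n$. The conclusion then follows as in Appendix A.4.

Put $\alpha=\min_T\alpha_v$. Divide $[0,1]^d$ into cubes of side $h\asymp n^{-(1-\delta)/d}$, with $\delta\in(0,1)$ so small that $h^{\alpha+\beta}=o(n^{-1/2})$. Put $m=nh^d\asymp n^\delta$.

Use two folds. From the training fold, take a fixed number of disjoint subsamples whose sizes are independent Poisson variables, with equal means summing to $n/4$. They fit in the fold with probability tending to one. We may therefore treat them as independent Poisson samples, so that different cubes are also independent.

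**Undersmoothed fits.** Consider a bounded response whose regression function $f$ is $s$-Hölder, on the units below an internal node or on the units of one arm. By Assumption 3, these units have covariate intensity of order $n$. Rescale each cube to unit size and fit a polynomial of degree $\lceil s\rceil-1$ by least squares. Set the fit to zero unless the cube has at most $Cm$ observations and the Gram matrix has least eigenvalue at least $m/C$. For a suitable $C$, Bernstein's inequality, applied to the count and to each entry, bounds the probability of this exception by $Ce^{-m/C}$.

Outside the exception, the fit is a linear smoother that reproduces polynomials and has weights $O(1/m)$. Hence $\hat f$ is bounded and, uniformly in $x$,
$$|\mathbb E\hat f(x)-f(x)|\le Ch^s,\qquad\mathbb E\{\hat f(x)-f(x)\}^2\le C(m^{-1}+h^{2s}).\tag{10}$$
We use one subsample to obtain $\hat\mu_0$ and $\hat\mu_1$ in this way.

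**Pilot weights.** On another subsample, estimate every split by the empirical frequencies in each cube, projected onto the probability vectors with entries at least $\gamma$. Call the result $\check q$. All $\alpha_v$ are positive, so Hoeffding's inequality and a union bound give $\sup_x|\check q-q|\le n^{-\delta'}$ with probability tending to one, for some $\delta'>0$ depending only on $\delta$, $d$ and the exponents. Condition on such a pilot. Let $\check\pi_v$, $\check a_\ell$ and $\check A_v$ be the quantities of Appendix A.2 computed from it. Then $\check a\to a[q]$ uniformly.

**Exact calibration.** Fix an arm $w$. For $v\in T$ with $\check\pi_v>0$, put
$$G_v(x)=\sum_{c\in\mathrm{ch}(v)}q_c(x)\,\check\pi_c/\check\pi_v=1+O(n^{-\delta'}).$$
Put $G_v=1$ at all other nodes. Let $A_v^\dagger$ be $\check A_v$ divided by the product of $G_u$ over the strict ancestors $u$ of $v$.

Then $\sum_cq_cA_c^\dagger=A_v^\dagger$ at every internal node. For $v\notin T$, all these values are equal. For $v\in T$ with $\check\pi_v>0$, the identity follows from $\check A_c=\check A_v\check\pi_c/\check\pi_v$. For $v\in T$ with $\check\pi_v=0$, all the values vanish. Telescoping gives
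$$\sum_{\ell\in\mathcal L_w}p_\ell A_\ell^\dagger=1.\tag{11}$$

**Estimating the reciprocals.** Choose an integer $J$ with $n^{-\delta'(J+1)}=O(h^\alpha)$. For each $v\in T$ with $\check\pi_v>0$, compute $J$ undersmoothed fits of $\mathbf q_v$, each on its own subsample. Substituting them into $G_v$ gives $\hat G_{v,1},\dots,\hat G_{v,J}$. Define
$$\hat I_v=\sum_{i=0}^J\prod_{j=1}^i(1-\hat G_{v,j}),\qquad\hat a_\ell=\check a_\ell\prod_{v\text{ above }\ell}\hat I_v,$$
with $\hat I_v=1$ at the other nodes.

The variable $\hat I_v$ is a multilinear polynomial in independent bounded fits. When every $\hat G_{v,j}$ equals $G_v$, its value is $\{1-(1-G_v)^{J+1}\}/G_v=1/G_v+O(h^\alpha)$. By (10) and independence across subsamples,
$$|\mathbb E\hat a_\ell(x)-A_\ell^\dagger(x)|\le Ch^\alpha,\qquad\mathbb E\{\hat a_\ell(x)-A_\ell^\dagger(x)\}^2\le C(m^{-1}+h^{2\alpha}).$$
In particular, $\hat a$ is bounded and $\|\hat a-a[q]\|=o_P(1)$. By (11), we also have $|\mathbb E\Gamma_w(x)|\le Ch^\alpha$ and $\mathbb E\Gamma_w(x)^2\le C(m^{-1}+h^{2\alpha})$.

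**Bias.** The functions $\hat\mu_w$ and $\Gamma_w$ are independent. Hence $\int(\mu_w-\hat\mu_w)\Gamma_w\,dP_X$ has mean $O(h^{\alpha+\beta})=o(n^{-1/2})$. It is a sum of independent contributions from cubes of mass $O(h^d)$. By Cauchy–Schwarz within each cube, its variance is at most
$$Ch^d(m^{-1}+h^{2\beta})(m^{-1}+h^{2\alpha})=C\Big\{\frac{m^{-1}+h^{2\alpha}+h^{2\beta}}n+h^{d+2\alpha+2\beta}\Big\}=o(1/n).$$
Thus $\mathrm{Bias}=o_P(n^{-1/2})$, and Lemma 1 applies. ∎
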